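# ON THE INVERTIBILITY OF THE r-CORRELOGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the relay correlogram of $n$ consecutive observations of a nondeterministic stationary Gaussian sequence, known exactly at all $n$ lags, determines the observations up to a common sign with probability tending to one. If, in addition, the sequence has a bounded spectral density, then the probability of failure is exponentially small, and with high probability the sample can be recovered in polynomially many arithmetic operations. For ergodic stationary Gaussian processes in continuous time, we prove an almost sure analogue when all nonnegative lags are known and the competing paths are nonzero almost everywhere.

**Key words.** relay correlogram, stationary Gaussian process, phase retrieval, blind deconvolution, small ball probability

## 1. Introduction

The subject of this paper is the amount of information retained by a classical estimator of the correlation function. The relay correlogram is obtained from the ordinary one by replacing one factor in each product with its sign. It is cheaper to compute, and one would expect it to say less about the data. We show that, in a precise sense, it says more.

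Let $Z$ be a stationary Gaussian process which is standard, that is, has mean $0$ and variance $1$, and let $\rho$ be its autocorrelation function. In continuous time, the r-correlogram of a path $y$ with time horizon $T$ is

$$\widehat R^r_y(h)=\frac1T\int_0^T y(t)\operatorname{sign}y(t+h)\,dt,\qquad h\geqslant0. \tag{1.1}$$

We are mainly concerned with its discrete time version, from which we drop the normalizing factor.

**Definition 1.1.** *The* r-correlogram *of $z=(z_0,\dots,z_{n-1})\in\mathbb R^n$ is the vector $r(z)\in\mathbb R^n$ with coordinates*

$$r_h(z)=\sum_{i=0}^{n-1-h}z_i\operatorname{sign}z_{i+h},\qquad h=0,\dots,n-1.$$

Earlier work treats these objects as estimators. Huzii [1] studied the variance of the discrete time estimator. Castellucci [2] proved that the centered random variable (r.v.) $\widehat R^r_Z(h)-\mathbf E\widehat R^r_Z(h)$ is sub-Gaussian, and Giuliano, Ordóñez Cabrera, and Volodin [3] showed that its sub-Gaussian standard is at most $2$. It is remarked in [3] that passing to the relay correlation function loses no information, because

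$$\mathbf E[Z(0)\operatorname{sign}Z(h)]=\sqrt{2/\pi}\,\rho(h).$$

That remark concerns expectations. We ask whether it holds for the sample: *can the observations be recovered from their r-correlogram?* Since $r(-z)=r(z)$, a common sign is always lost.

**Definition 1.2.** *A vector $z\in\mathbb R^n$ is* ambiguous *if $r(y)=r(z)$ for some $y\in\mathbb R^n$ other than $z$ and $-z$.*

For the ordinary correlogram, the question is the one-dimensional phase retrieval problem, and the answer is negative. The sums $\sum_i z_iz_{i+h}$ do not change if a real irreducible factor of the polynomial $\sum_i z_iw^i$ is replaced by its reversal. This gives the following classical fact (see [4]).

**Theorem 1.1.** *For almost every $z\in\mathbb R^n$, at least $2^{\lfloor n/2\rfloor}$ vectors, no two of which agree up to sign, have the same ordinary correlogram as $z$.*

Uniqueness can be restored by further measurements, such as one bit of the phase at each frequency [5] or correlations with a second signal [6]. Our problem is also related to the blind deconvolution of a discrete input, treated by Gamboa and Gassiat [7], where the filter is fixed and the length of the output tends to infinity.

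These results rely on redundant data, and the r-correlogram has none. It is a convolution in which the unknown filter, the unknown binary input, and the observed output all have length $n$. Each of the $2^n$ inputs fits the data exactly with a suitable filter. Moreover, for $n\geqslant5$ the ambiguous vectors contain an open set, so that no argument based on general position can give uniqueness.

Nevertheless, we prove that a long sample from any nondeterministic standard stationary Gaussian sequence is unlikely to be ambiguous. As far as we know, this question has not been considered before. The proof opposes a small ball estimate to a count of structured exceptions, a scheme familiar from the theory of random matrices [8]. Its main step, Lemma 3.2, shows that the exceptions are generated by a small family of causal recursions.

## 2. Main result

Let $\{Z_k,\,k\in\mathbb Z\}$ be a standard stationary Gaussian sequence. We assume throughout that it is *nondeterministic*, that is,

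$$\sigma^2=\operatorname{Var}(Z_0\mid Z_k,\,k<0)>0.$$

By the Kolmogorov–Szegő formula, this means that $\int_{-\pi}^{\pi}\ln f>-\infty$, where $f$ is the density of the absolutely continuous part of the spectral measure. ARMA sequences and fractional Gaussian noise are examples. We put $z=(Z_0,\dots,Z_{n-1})$, $n\geqslant2$, and

$$p_n=\mathbf P(z\text{ is ambiguous}).$$

We identify a sequence $(x_k)$ with the formal power series $\sum_{k\geqslant0}x_kw^k$, and products and quotients are understood in this sense. Let

$$s_k=\operatorname{sign}z_{n-1-k},\qquad R_k=r_{n-1-k}(z),\qquad 0\leqslant k<n.$$

Then $R_k=\sum_{i\leqslant k}z_is_{k-i}$, that is,

$$R\equiv zs\pmod{w^n}. \tag{2.1}$$

Every guess $v\in\{-1,1\}^n$ for $s$ gives a candidate $y=R/v$ for $z$, which is computed from

$$y_k=v_0\Bigl(R_k-\sum_{i=1}^kv_iy_{k-i}\Bigr),\qquad 0\leqslant k<n. \tag{2.2}$$

The following procedure is modeled on the feedback decoding of convolutional codes (see [9]).

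**Decoder with window $\ell$**, $1\leqslant\ell\leqslant n/2$. Put $v_0=1$ and choose $v_1,\dots,v_{n-1}$ in turn.

- If $j<n/2$, find a continuation $(v_j,\dots,v_{j+\ell-1})\in\{-1,1\}^\ell$ that minimizes $\sum_{k=j}^{j+\ell-1}|y_k|$, and keep only $v_j$.
- If $j\geqslant n/2$, put $v_j=\operatorname{sign}y_{n-1-j}$.

The output is $y$. The decoder uses $O(2^\ell\ell n^2)$ arithmetic operations and comparisons of real numbers.

Both uniqueness and the success of the decoder reduce to one kind of event. Given $A\geqslant1$, $\ell\leqslant n/2$, and $1\leqslant j<n/2$, let $B_j$ be the event that some $v\in\{-1,1\}^n$ differs from $s$ for the first time at index $j$ and gives a candidate satisfying

$$\sum_{k=j}^{j+\ell-1}|y_k-z_k|\leqslant6A\ell. \tag{2.3}$$

**Proposition 2.1.** *Outside a null event, one of the events $B_j$, $1\leqslant j<n/2$, occurs in each of the following cases:*

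(a) *$z$ is ambiguous, $\sum_k|z_k|\leqslant An$, and $\ell=\lfloor n/2\rfloor$;*

(b) *the output of the decoder is not $\pm z$, and every sum of $\ell$ consecutive $|z_k|$ is at most $A\ell$.*

*Proof.* The vector $z$ has a density. By (2.1), on each open orthant $r$ is the restriction of an invertible linear map, so $r(z)$ also has a density. The vectors with a zero coordinate are mapped by $r$ into finitely many proper subspaces. Hence, almost surely, no solution of $r(y)=r(z)$ has a zero coordinate.

(a) Let $y\neq\pm z$ be a solution, and put $v_k=\operatorname{sign}y_{n-1-k}$. Changing the sign of $y$ if necessary, we may assume that $v_0=s_0$. Since $yv\equiv zs\pmod{w^n}$ and $y\ne z$, there is a first index $j\geqslant1$ with $v_j\neq s_j$. By (2.2), $y_k=z_k$ for $k<j$. Therefore $v_k=s_k$ for $k\geqslant n-j$, which forces $j<n/2$. Finally,

$$\sum_k|y_k|=r_0(y)=r_0(z)=\sum_k|z_k|\leqslant An\leqslant3A\ell,$$

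and (2.3) follows.

(b) Multiplying $v$ and $y$ by $s_0$, we may assume that the decoder starts from $v_0=s_0$. Let $j$ be its first wrong decision. Then $y_k=z_k$ for $k<j$. If $j\geqslant n/2$, then $n-1-j<j$ and the decision would be correct. So $j<n/2$. The true continuation takes part in the minimization, and hence the minimizing one satisfies

$$\sum_{k=j}^{j+\ell-1}|y_k|\leqslant\sum_{k=j}^{j+\ell-1}|z_k|\leqslant A\ell.$$

Extending it arbitrarily to length $n$, we obtain (2.3). Proposition 2.1 is proved.

The events $B_j$ are estimated in Proposition 4.1, which leads to the following results. The positive constants in them depend only on the law of the sequence.

**Theorem 2.1.** *Let $\{Z_k\}$ be a nondeterministic standard stationary Gaussian sequence. Then*

(i) *$p_n\to0$ as $n\to\infty$;*

(ii) *if the spectral measure has a bounded density, then $p_n\leqslant Ce^{-cn}$;*

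(iii) *if it has a density bounded away from zero, then $p_n\geqslant e^{-C'n}$ for $n\geqslant5$.*

Thus the exponential order is exact when the density is bounded away from both zero and infinity.

**Theorem 2.2.** *Under the assumptions of Theorem 2.1(ii), the decoder with window $\ell$ returns $z$ or $-z$ with probability at least $1-Cne^{-c\ell}$. In particular, for every $a>0$ and all large $n$, the window $\ell=\lceil(a+1)c^{-1}\ln n\rceil$ gives an error probability of at most $Cn^{-a}$ with polynomially many operations.*

**Corollary 2.1.** *There are measurable maps $\Psi_n$, not depending on the law of the sequence, such that with probability at least $1-p_n$ we have $g(z)=g(\Psi_n(r(z)))$ for every even function $g$.*

*Proof.* Run through all $v\in\{-1,1\}^n$ in a fixed order, and return the first candidate (2.2) that has the given r-correlogram (or $0$ if there is none). Corollary 2.1 is proved.

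In particular, outside an event of probability $p_n$, the r-correlogram determines the ordinary correlogram and the likelihood of every centered Gaussian model.

For (1.1), we have an almost sure statement.

**Theorem 2.3.** *Let $\{Z(t),\,t\geqslant0\}$ be a measurable, mean square continuous, standard stationary Gaussian process whose spectral measure has no atoms, and let $T>0$. Almost surely, the following holds. If a measurable function $y$ on $[0,\infty)$ is integrable and a.e. nonzero on $[0,T]$, and $\widehat R^r_y(h)=\widehat R^r_Z(h)$ for all $h\geqslant0$, then either $y=Z$ a.e. on $[0,T]$ or $y=-Z$ a.e. on $[0,T]$.*

*Remark 2.1.* No lag can be omitted in Theorem 2.1. Indeed, $r$ is almost surely linear near $z$, so any $n-1$ of its coordinates are constant on a segment through $z$. All our results concern exact data, and we make no claim about stability under noise.

## 3. Technicalities

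For a real power series $x$, write $\|x\|_{(N)}^2=\sum_{k<N}x_k^2$. The symbols $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the usual norms. For a real power series $q$, put

$$\mu_N(q)=\min\bigl\{\|b\|_{(N)}^2+\|qb\|_{(N)}^2\colon\ b_0=1\bigr\}.$$

Clearly, $1\leqslant\mu_1(q)\leqslant\mu_2(q)\leqslant\cdots$. We first show that $qz$ is rarely small if these numbers are large.

**Lemma 3.1.** *Let $q$ be nonrandom, $K\geqslant1$, $\ell\leqslant n$, and $\mu_{\lceil\ell/2\rceil}(q)\geqslant K^2$. Then*

$$\mathbf P\Bigl(\sum_{k<\ell}\bigl(|z_k|+|(qz)_k|\bigr)\leqslant4A\ell\Bigr)\leqslant\Bigl(\frac{16eA}{\sigma\sqrt K}\Bigr)^{\ell}.$$

*Proof.* Let $V$ be the $2\ell\times\ell$ matrix of the map $x\mapsto(x,qx)$ modulo $w^\ell$. Its columns are $(w^i,w^iq)$, $0\leqslant i<\ell$. The squared distance from the $i$th column to the span of the later ones is $\mu_{\ell-i}(q)$. Hence

$$\det V^{\top}V=\prod_{k=1}^{\ell}\mu_k(q)\geqslant K^{\ell}.$$

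By the Cauchy–Binet formula, which has at most $4^\ell$ terms here, some $\ell\times\ell$ submatrix $V_0$ satisfies $|\det V_0|\geqslant2^{-\ell}K^{\ell/2}$. The set $\{x\colon\|Vx\|_1\leqslant4A\ell\}$ lies in $\{x\colon\|V_0x\|_1\leqslant4A\ell\}$, whose volume is

$$\frac{(8A\ell)^\ell}{\ell!\,|\det V_0|}\leqslant\Bigl(\frac{16eA}{\sqrt K}\Bigr)^\ell.$$

The density of $(Z_0,\dots,Z_{\ell-1})$ is a product of conditional normal densities with variances at least $\sigma^2$, so it does not exceed $\sigma^{-\ell}$. Lemma 3.1 is proved.

A small value of $\mu_N$ will produce a relation $bd\equiv as$ between two integer sequences $d$ and $s$. The real series $a$ and $b$ may depend on both sequences in an arbitrary way. The next lemma, which is deterministic, removes this dependence at a small cost.

By a *rule of length $N$* we mean a map $D\colon\{-1,1\}^N\to\mathbb Z^N$ of the form

$$D_k(s)=\theta s_k+P_k(s_0,\dots,s_{k-1}),\qquad0\leqslant k<N,$$

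where $\theta\in\{-1,1\}$ and the $P_k$ are integer-valued functions.

**Lemma 3.2.** *For any $H\geqslant2$ and $\kappa>0$, there exist $\beta\in(0,1)$ and, for all large $N$, families $\mathcal D_N$ of at most $e^{\kappa N}$ rules of length $N$ with the following property. Let $N_0$ be large enough in terms of $H$ and $\kappa$, let $s\in\{-1,1\}^{N_0}$ and $d\in\{-1,0,1\}^{N_0}$, and suppose that some real series $a,b$ satisfy*

$$bd\equiv as\pmod{w^{N_0}},\qquad|a_0|=b_0=1,\qquad\|a\|_{(N_0)}^2+\|b\|_{(N_0)}^2\leqslant H. \tag{3.1}$$

*Then there are $N\in[\beta N_0,N_0]$ and $D\in\mathcal D_N$ such that $d_k=D_k(s)$ for all $k<N$.*

*Proof.* For $0<\lambda<1$, we have $\sum_{u\in\mathbb Z^m}\lambda^{\|u\|_1}=((1+\lambda)/(1-\lambda))^m$. Therefore

$$\#\{u\in\mathbb Z^m\colon\|u\|_1\leqslant xm\}\leqslant e^{m\varphi(x)},\qquad\varphi(x)=\inf_{0<\lambda<1}\ln\frac{\lambda^{-x}(1+\lambda)}{1-\lambda}. \tag{3.2}$$

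Taking $\lambda=x$ shows that $\varphi(x)\to0$ as $x\to0$. Choose $\varepsilon>0$, and then $\delta\in(0,1/2)$, so that

$$4\varphi(2\varepsilon)+\varphi(32\varepsilon)\leqslant\frac\kappa3,\qquad2\delta\,\varphi\Bigl(\frac{\sqrt H}\varepsilon\Bigr)\leqslant\frac\kappa3. \tag{3.3}$$

Put $L=\lceil H/\varepsilon^2\rceil$ and $\beta=\delta^L/2$.

1\. *Choice of the scale.* Let $N_{i+1}=\lfloor\delta N_i\rfloor$. For large $N_0$ we have $N_L\geqslant\beta N_0$. The intervals $[N_{i+1},N_i)$, $0\leqslant i<L$, are disjoint. Hence one of them, say $[M,N)$ with $M=\lfloor\delta N\rfloor$, satisfies

$$\sum_{M\leqslant k<N}(a_k^2+b_k^2)\leqslant\varepsilon^2.$$

From now on, $a,b,s,d$ are truncated to polynomials of degree less than $N$.

2\. *The first coefficients.* Define polynomials $a',b'$ of degree less than $M$ by keeping $a_0,b_0$ and rounding $a_k,b_k$, $1\leqslant k<M$, toward zero to multiples of $\varepsilon/\sqrt M$. The corresponding integers have absolute sum at most $2M\sqrt H/\varepsilon$. By (3.2), for a given $N$ the pair $(a',b')$ takes at most $2\exp\{2M\varphi(\sqrt H/\varepsilon)\}$ values. Both $a''=a-a'$ and $b''=b-b'$ have Euclidean norm at most $2\varepsilon$, and

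$$b'd\equiv a's+g\pmod{w^N},\qquad\text{where}\quad g=a''s-b''d. \tag{3.4}$$

3\. *The remainder.* The polynomial $g$ has degree less than $2N$. Consider its unitary discrete Fourier transform $\widehat g_m=(2N)^{-1/2}g(e^{\pi im/N})$, $0\leqslant m<2N$. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\sum_m|\widehat g_m|\leqslant\sqrt{2N}\,\bigl(\|a''\|_2\|s\|_2+\|b''\|_2\|d\|_2\bigr)\leqslant4\sqrt2\,\varepsilon N.$$

Thus the $4N$ real and imaginary parts of $\widehat g$ have absolute sum at most $8\varepsilon N$. Round them toward zero to integers, apply the inverse transform, and denote the real part of the result by $g'$. By (3.2), $g'$ takes at most $e^{4N\varphi(2\varepsilon)}$ values. The squared error made in rounding a number $x$ is at most $|x|$, whence

$$\sum_k(g_k-g_k')^2\leqslant8\varepsilon N.$$

For $k<N$, let $u_k$ be the integer such that $g_k-g'_k-u_k\in[-1/2,1/2)$. Then $|u_k|\leqslant4(g_k-g_k')^2$, because $u_k=0$ when $|g_k-g'_k|<1/2$, and $|u_k|\leqslant2|g_k-g_k'|$ otherwise. So $\|u\|_1\leqslant32\varepsilon N$, and $u$ takes at most $e^{N\varphi(32\varepsilon)}$ values.

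4\. *The rule.* Comparing the coefficients of $w^k$ in (3.4), we see that $d_k-a'_0s_k$ is the unique integer in $[x_k-1/2,\,x_k+1/2)$, where

$$x_k=\sum_{i=1}^k(a_i's_{k-i}-b_i'd_{k-i})+g_k'+u_k.$$

For fixed $(a',b',g',u)$, this recursion can be run on any input in $\{-1,1\}^N$, and it defines a rule with $\theta=a_0'$. Let $\mathcal D_N$ consist of the rules so obtained. By (3.3), there are at most $2e^{2\kappa N/3}$ of them, which is less than $e^{\kappa N}$ for large $N$. Lemma 3.2 is proved.

We return to the random signs $s_k$. The reversed sequence $X_k=Z_{n-1-k}$, $k\in\mathbb Z$, has the same law as $\{Z_k\}$, and $s_k=\operatorname{sign}X_k$. Let $\mathcal F_k$ be generated by $X_i$, $i\leqslant k$, and let $\widehat X_k=\mathbf E[X_k\mid\mathcal F_{k-1}]$. Given $\mathcal F_{k-1}$, the r.v. $X_k$ has the law $\mathbf N(\widehat X_k,\sigma^2)$. Hence, with $\Phi$ the standard normal distribution function,

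$$\mathbf P(s_k=\pm1\mid\mathcal F_{k-1})\geqslant\Phi(-|\widehat X_k|/\sigma)\quad\text{for each choice of the sign}. \tag{3.5}$$

Denote by $G(A,u)$ the event that

$$\sum_{k\in I}\bigl(|X_k|+|\widehat X_k|\bigr)\leqslant A|I|$$

for every interval of integers $I\subset[0,n)$ with $|I|\geqslant u$.

**Lemma 3.3.** *For every $A\geqslant1$ there is $\kappa=\kappa(A,\sigma)>0$ such that, for every rule $D$ of length $N$ and every $j$ with $1\leqslant j\leqslant n-N$,*

$$\mathbf P\bigl(\{D_k(s)\in\{0,s_{j+k}\}\text{ for all }k<N\}\cap G(A,N)\bigr)\leqslant2e^{-2\kappa N}.$$

*Proof.* Put $\alpha_1=\Phi(-2A/\sigma)$ and $\alpha_2=\Phi(-8A/(\alpha_1\sigma))$, so that $\alpha_2\leqslant\alpha_1$.

Given $s_0,\dots,s_{k-1}$, at least one value of $s_k$ makes $D_k\neq0$. By (3.5), $\mathbf P(D_k\ne0\mid\mathcal F_{k-1})\geqslant\alpha_1$ whenever $|\widehat X_k|\leqslant2A$. On $G(A,N)$ this happens for at least $N/2$ indices $k<N$. Apply the Azuma–Hoeffding inequality to the martingale differences $\mathbf 1_{\{D_k\ne0\}}-\mathbf P(D_k\neq0\mid\mathcal F_{k-1})$, whose conditional ranges have length at most $1$. It gives

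$$\mathbf P\bigl(\{\#\{k<N\colon D_k\ne0\}<\alpha_1N/4\}\cap G(A,N)\bigr)\leqslant e^{-\alpha_1^2N/8}. \tag{3.6}$$

Let $\chi_k$ be the indicator of the event $\{D_k\neq0,\ |\widehat X_{j+k}|\leqslant8A/\alpha_1\}$. On $G(A,N)$, the second condition fails for at most $\alpha_1N/8$ indices $k<N$. So, on $G(A,N)$ and outside the event in (3.6), we have $\sum_k\chi_k\geqslant\alpha_1N/8$.

Since $j\geqslant1$, both $D_k$ and $\chi_k$ are $\mathcal F_{j+k-1}$-measurable. By (3.5), the nonnegative $\mathcal F_{j+k}$-measurable r.v.'s

$$W_k=1-\chi_k+\frac{\chi_k}{1-\alpha_2}\,\mathbf 1_{\{s_{j+k}=D_k\}}$$

satisfy $\mathbf E[W_k\mid\mathcal F_{j+k-1}]\leqslant1$. Hence $\mathbf E\prod_{k<N}W_k\leqslant1$.

If $D_k\in\{0,s_{j+k}\}$ for all $k$ and $\sum_k\chi_k\geqslant\alpha_1N/8$, then the product is at least $(1-\alpha_2)^{-\alpha_1N/8}$. By Markov's inequality, this has probability at most $e^{-\alpha_1\alpha_2N/8}$. Together with (3.6), this gives the assertion with $\kappa=\alpha_1\alpha_2/16$. Lemma 3.3 is proved.

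**Lemma 3.4.** (a) *For all $A,\gamma>0$,*

$$\limsup_{n\to\infty}\mathbf P\bigl(G(A,\gamma\lfloor n/2\rfloor)^c\bigr)\leqslant2/A.$$

(b) *If the spectral measure has a bounded density, then there is $A\geqslant1$ such that $\mathbf P(G(A,u)^c)\leqslant4ne^{-u}$ for all $n$ and all $u>0$.*

*Proof.* (a) The law of the stationary sequence $(X_k,\widehat X_k)$ does not depend on $n$, so we may use one copy of it for all $n$. Put $S_m=\sum_{0\leqslant k<m}(|X_k|+|\widehat X_k|)$. By Birkhoff's theorem, $S_m/m$ converges almost surely to an r.v. $S$ with $\mathbf ES\leqslant2$. Then $\max_{m\leqslant n}|S_m-mS|=o(n)$. So, on $\{S<A\}$, the event $G(A,\gamma\lfloor n/2\rfloor)$ occurs for all large $n$. It remains to note that $\mathbf P(S\geqslant A)\leqslant2/A$.

(b) The covariance matrices of $\{X_k\}$ have norm at most $\Lambda=2\pi\|f\|_\infty\geqslant1$. The same is true of the independent innovations $\xi_k=X_k-\widehat X_k$. If $Y$ is either sequence, a union bound over the signs gives

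$$\mathbf P\Bigl(\sum_{k\in I}|Y_k|>2\sqrt\Lambda\,|I|\Bigr)\leqslant2^{|I|}e^{-2|I|}\leqslant e^{-|I|}.$$

Since $|X_k|+|\widehat X_k|\leqslant2|X_k|+|\xi_k|$, for $A=6\sqrt\Lambda$ we get $\mathbf P(G(A,u)^c)\leqslant2n\sum_{m\geqslant u}e^{-m}\leqslant4ne^{-u}$. Lemma 3.4 is proved.

The last lemma is needed only in continuous time.

**Lemma 3.5.** *Under the assumptions of Theorem 2.3, almost surely, every compactly supported $g\in L^1[0,\infty)$ satisfies*

$$\sup_{h\geqslant0}\int g(t)\operatorname{sign}Z(t+h)\,dt=\|g\|_1.$$

*Proof.* Fix an integer $L\geqslant1$, and let $F$ be the spectral measure. The Fourier transform of a nonzero $\psi\in L^2[0,L]$ is entire and has at most countably many zeros. Hence $\operatorname{Var}\int\psi Z=\int|\widehat\psi|^2\,dF>0$. Thus the Gaussian law of $Z$ in $L^2[0,L]$ is nondegenerate and charges every ball.

Since $F$ has no atoms, $Z$ is ergodic [10]. Applying the ergodic theorem to a countable base of balls, we find that, almost surely and for every $L$, the shifts $Z(\cdot+h)$, $h\geqslant0$, are dense in $L^2[0,L]$.

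Given $g$ supported in $[0,L]$, take a measurable $\eta$ with values $\pm1$ such that $g\eta=|g|$, and choose $h_m$ with $Z(\cdot+h_m)\to\eta$ in $L^2[0,L]$. Then $\operatorname{sign}Z(\cdot+h_m)\to\eta$ in measure, and the integrals converge to $\|g\|_1$. The opposite inequality is obvious. Lemma 3.5 is proved.

## 4. Proof of the main result

**Proposition 4.1.** *For every $A\geqslant1$ there are $\gamma\in(0,1)$ and $c,C>0$, depending only on $A$ and $\sigma$, such that for all $\ell\leqslant n/2$ and $1\leqslant j<n/2$,*

$$\mathbf P\bigl(B_j\cap G(A,\gamma\ell)\bigr)\leqslant Ce^{-c\ell}.$$

*Proof.* Put $K=(96e^2A/\sigma)^2$ and $H=10K^2$. Take $\kappa$ from Lemma 3.3, then $\beta$ from Lemma 3.2, and put $\gamma=\beta/2$ and $N_0=\lceil\ell/2\rceil$. By enlarging $C$, we may assume that $\ell$ is large.

Suppose that $B_j\cap G(A,\gamma\ell)$ occurs, and let $v$ and $y$ be as in the definition of $B_j$. Write $s-v=2w^jd$. Then

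$$d_0=s_j,\qquad d_k\in\{0,s_{j+k}\},\quad0\leqslant k<n-j. \tag{4.1}$$

With $q=d/v$, we have $y-z\equiv z(s-v)/v=2w^jqz\pmod{w^n}$. By (2.3) and the definition of $G(A,\gamma\ell)$,

$$\sum_{k<\ell}\bigl(|z_k|+|(qz)_k|\bigr)\leqslant A\ell+3A\ell=4A\ell.$$

There are two cases.

1\. Let $\mu_{N_0}(q)\geqslant K^2$. Modulo $w^\ell$, the series $q$ belongs to a nonrandom set of at most $6^\ell$ elements, since there are at most $3^\ell$ choices of $d$ and $2^\ell$ choices of $v$. We apply Lemma 3.1 to those elements of the set for which $\mu_{N_0}\geqslant K^2$. Thus this case occurs with probability at most

$$6^\ell\Bigl(\frac{16eA}{\sigma\sqrt K}\Bigr)^\ell=e^{-\ell}.$$

2\. Let $\mu_{N_0}(q)<K^2$. Take a minimizer $b^*$ in the definition of $\mu_{N_0}(q)$, and put $a=qb^*$. Then $a_0=d_0/v_0=\pm1$ and

$$b^*d=av=as-2w^jad.$$

Hence $b=b^*+2w^ja$ satisfies $bd=as$. Moreover, $b_0=1$ because $j\geqslant1$, while $\|a\|_{(N_0)}\leqslant K$ and $\|b\|_{(N_0)}\leqslant3K$. So (3.1) holds.

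By Lemma 3.2 and (4.1), there are $N\in[\beta N_0,N_0]$ and $D\in\mathcal D_N$ such that $D_k(s)\in\{0,s_{j+k}\}$ for all $k<N$. Since $N\geqslant\gamma\ell$, the event $G(A,N)$ occurs too. The families $\mathcal D_N$ are nonrandom, so by Lemma 3.3 this case occurs with probability at most

$$\sum_{N\geqslant\gamma\ell}e^{\kappa N}\cdot2e^{-2\kappa N}\leqslant\frac{2e^{-\kappa\gamma\ell}}{1-e^{-\kappa}}.$$

Proposition 4.1 is proved.

*Proof of Theorems 2.1 and 2.2.* The bounds on $z$ required in Proposition 2.1 hold on $G(A,\gamma\ell)$. By Propositions 2.1 and 4.1, the error probability of the decoder is at most

$$Cne^{-c\ell}+\mathbf P\bigl(G(A,\gamma\ell)^c\bigr),$$

and the same bound with $\ell=\lfloor n/2\rfloor$ holds for $p_n$. Lemma 3.4(a) gives $\limsup p_n\leqslant2/A$ for every $A\geqslant1$, which is assertion (i). Lemma 3.4(b) gives assertion (ii) and Theorem 2.2, after a change of the constants.

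For (iii), let $n\geqslant5$, $j=\lfloor(n-1)/2\rfloor\geqslant2$, $m=n-1-j$, and $i=m-j\in\{0,1\}$. Consider the cube of volume $1$ defined by

$$z_i\in(-2,-1),\qquad z_k\in(1,2)\quad(k\leqslant m,\ k\neq i),\qquad z_k\in(40,41)\quad(k>m).$$

In this cube, $s_0=\dots=s_m=1$. Let $v=s-2w^j$, and let $y\equiv zs/v=z+2w^jx\pmod{w^n}$, where $x=z/v$. Since $m+1\leqslant2j$,

$$\frac1v\equiv\frac{1-w}{1-2w^j(1-w)}\equiv1-w+2w^j(1-w)^2\pmod{w^{m+1}}.$$

Hence, reading coordinates with negative indices as zero, we have

$$x_k=z_k-z_{k-1}+2z_{k-j}-4z_{k-j-1},\qquad|x_k|\leqslant16,\qquad k\leqslant m.$$

The signs of $y$ are now easy to find:

- $y_k=z_k$ for $k<j$;
- if $i=1$, then $y_j=z_j+2z_0>0$;
- $y_m=z_m+2(z_i-z_{i-1})<0$;
- $y_k>40-32>0$ for $k>m$.

So the signs of $y$ and $z$ differ exactly at index $m$, and the reversed sign sequence of $y$ is $v$. By (2.1), $r(y)=r(z)$, while $y\ne\pm z$. Thus every point of the cube is ambiguous.

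If $f\geqslant f_0>0$, the covariance matrix of $z$ has eigenvalues at least $2\pi f_0$. Its determinant is at most $1$ by Hadamard's inequality. So the density of $z$ on the cube is at least $(2\pi)^{-n/2}\exp\{-41^2n/(4\pi f_0)\}$, which gives (iii). Theorems 2.1 and 2.2 are proved.

*Proof of Theorem 2.3.* We fix a path that satisfies Lemma 3.5, is locally integrable, and is a.e. nonzero. By Fubini's theorem, almost every path has the last two properties. In this proof, $z=Z\mathbf 1_{[0,T]}$ and $x=y\mathbf 1_{[0,T]}$ are functions on $\mathbb R$, and $\delta_u$ is the unit mass at $u$.

For a finitely supported signed measure $\nu$ on $[0,\infty)$,

$$T\int\widehat R^r_y(h+u)\,\nu(du)=\int(x*\nu)(t)\operatorname{sign}y(t+h)\,dt\leqslant\|x*\nu\|_1.$$

The left-hand side does not change when $y$ is replaced by $Z$. By Lemma 3.5, its supremum over $h$ is $\|z*\nu\|_1$. Therefore

$$\|z*\nu\|_1\leqslant\|x*\nu\|_1,\qquad\|z\|_1=\|x\|_1, \tag{4.2}$$

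where the equality comes from the lag $h=0$. By translation, (4.2) holds for every finitely supported $\nu$ on $\mathbb R$.

We use the identity

$$|p+q|+|p-q|=2\max(|p|,|q|). \tag{4.3}$$

It shows that, as $\lambda\downarrow0$,

$$\frac{\|x+\lambda x*\nu\|_1+\|x-\lambda x*\nu\|_1-2\|x\|_1}{2\lambda}=\int\Bigl(|x*\nu|-\frac{|x|}\lambda\Bigr)_+\longrightarrow\int_{\mathbb R\setminus[0,T]}|x*\nu|,$$

because $x\ne0$ a.e. on $[0,T]$. The same holds for $z$. Applying (4.2) to $\delta_0\pm\lambda\nu$, we obtain

$$\int_{\mathbb R\setminus[0,T]}|z*\nu|\leqslant\int_{\mathbb R\setminus[0,T]}|x*\nu|. \tag{4.4}$$

Let $a\in[0,T]$. The choices $\nu=\delta_{-a}$ and $\nu=\delta_{T-a}$ in (4.4) give

$$\int_0^a|z|\leqslant\int_0^a|x|,\qquad\int_a^T|z|\leqslant\int_a^T|x|.$$

Since $\|z\|_1=\|x\|_1$, both are equalities. As $a$ is arbitrary, $|x|=|z|$ a.e.

Next, for $u\geqslant0$, the choices $\nu=\delta_{T-a}\pm\delta_{T-a+u}$ give

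$$\int_a^\infty|z(t)\pm z(t-u)|\,dt\leqslant\int_a^\infty|x(t)\pm x(t-u)|\,dt.$$

By (4.3) and $|x|=|z|$, the sum of these two inequalities is an equality, and hence so is each of them. Differentiating in $a$ and squaring, we find that $z(t)z(t-u)=x(t)x(t-u)$ for a.e. $t\in[0,T]$. By Fubini's theorem, $z(t)z(t')=x(t)x(t')$ for a.e. $(t,t')\in[0,T]^2$. Thus the function $x/z$, which takes the values $\pm1$, is a.e. constant on $[0,T]$. Theorem 2.3 is proved.
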